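# Estimating Local Lyapunov Exponents on All Trajectories at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Smith showed that local quadratic regression gives asymptotically normal estimates of local Lyapunov exponents along one fixed trajectory, provided the Jacobian product has distinct non-zero singular values. We prove a version that is uniform over trajectories, for a smooth, geometrically mixing autoregression with fixed order and horizon, under moment and bandwidth conditions. With undersmoothing, it gives simultaneous confidence bands that need no condition on the singular values. Where a singular value is positive and has constant multiplicity, we find the exact size of the largest error, both over a compact region of trajectories and over those in the region that occur in the sample. The constant is a maximum over a polytope that records the overlap of successive states. For Gaussian noise, Hölder smoothness strictly between 2 and 3, and a simple positive singular value, the same polytope gives the exact local minimax constant.

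## 1 Introduction

Local Lyapunov exponents (LLEs) measure how fast a small perturbation grows over a finite stretch of a trajectory. They are mostly used for comparison: one computes them along a whole series and looks for the times or regions in which prediction is hardest. Such comparisons call for error statements that hold for many trajectories together.

Regression estimates of Lyapunov exponents were developed by Nychka et al. [1992], and LLEs were studied by Wolff [1992] and Bailey, Ellner and Nychka [1997]. Lu and Smith [1997, Theorem 4.1] found the normal limit of the local quadratic estimator of the LLEs in any dimension. Their theorem treats a single trajectory and excludes repeated and zero singular values. Whang and Linton [1999] and Shintani and Linton [2004] later obtained limit distributions for the global exponent, and Eaton and Tyler [1994] describe the effect of repeated singular values for a single random matrix. Uniform theory exists for the regression function itself; see Neumann and Kreiss [1998], Liu and Wu [2010] and Cattaneo, Masini and Underwood [2022]. We know of no corresponding theory for LLEs.

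Our aim is to supply one. An $\ell$-step LLE in embedding dimension $p$ depends on $\ell+p-1$ successive values of the series, but its error is built from a single random field on $\mathbb R^p$, evaluated at $\ell$ overlapping points. With bandwidth $h$ and negligible bias, one might expect the largest error to be $\{2p\log(1/h)\}^{1/2}$ standard errors, or perhaps $\{2(\ell+p-1)\log(1/h)\}^{1/2}$. For a simple positive singular value these turn out to be the two extremes. The true multiplier depends on how the variance is shared among the $\ell$ steps, and we determine it.

The polytope behind this calculation comes from the nonhierarchical random energy model of Bolthausen and Kistler [2006], whose first and second moment arguments we use. Their model has an independent field for each summand. Here one field serves all the steps, a trajectory may revisit a state, and the observed trajectories are made of the same data as the field. The last feature adds a constraint to the polytope. The minimax argument builds on Korostelev [1993] and on the optimal recovery method of Donoho [1994], which Bertin [2004] applied to additive models.

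Sections 2 and 3 set up the problem. The main result is Theorem 4.4. Section 5 constructs confidence bands, Section 6 finds the best accuracy attainable by any estimator, and Section 7 gives examples.

## 2 Local Lyapunov Exponents as Functions of the Path

We work with the autoregression

$$x_{t+1}=m(X_t)+\sigma\epsilon_{t+1},\qquad X_t=(x_t,\dots,x_{t-p+1})^T. \tag{2.1}$$

Here $\sigma>0$, the $\epsilon_t$ are i.i.d. with mean 0 and variance 1, and $\epsilon_{t+1}$ is independent of $\{x_s: s\le t\}$. The Jacobian $G(x)$ of the state map has first row $\nabla m(x)^T$ and remaining rows $(I_{p-1},0)$.

Fix $\ell\ge1$ and put $D=\ell+p-1$. A *path* is a vector $w\in\mathbb R^D$. Its *states* are $X_{(k)}=(w_{k+p},\dots,w_{k+1})^T$ for the *steps* $k=0,\dots,\ell-1$. Write $G_k=G(X_{(k)})$ and

$$J(w)=G_{\ell-1}\cdots G_0,\qquad g_k=G_{\ell-1}\cdots G_{k+1}(1,0,\dots,0)^T,\qquad H_k=G_{k-1}\cdots G_0,$$

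where empty products are the identity. Let $\delta_1(A)\ge\dots\ge\delta_p(A)$ be the singular values of a matrix $A$, and let $\delta_j(w)=\delta_j(J(w))$. The LLEs are $\lambda_j(w)=\ell^{-1}\log\delta_j(w)$. The paths $(x_{t-p+1},\dots,x_{t+\ell-1})$ traced by the series are called *windows*.

### 2.1 Ties and Zeros

Degenerate singular values arise naturally. Since $\det J=\pm\prod_k\partial_pm(X_{(k)})$, a zero occurs whenever a path meets the set $\{\partial_pm=0\}$.

Ties can be forced by the form of $G$. For $\ell<p$, the last $p-\ell$ rows of $J$ are $(I_{p-\ell},0)$. Hence $J^TJv=v$ whenever the last $\ell$ coordinates of $v$ vanish and $v$ is orthogonal to the first $\ell$ rows of $J$. Thus 1 is a singular value of multiplicity at least $p-2\ell$. When $p\ge2\ell+2$, no path of any model satisfies the hypothesis of Lu and Smith.

## 3 Estimation by Local Quadratic Regression

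The data are $x_{1-p},\dots,x_n$. For $x\in\mathbb R^p$ put $u_t=(X_t-x)/h$. Fit a quadratic polynomial in $X_t$ to the responses $x_{t+1}$, $0\le t<n$, by least squares with weights $K(u_t)$. Its value and gradient at $x$ are $\widehat m(x)$ and $\widehat{\nabla m}(x)$. A hat on a quantity from Section 2 means that this gradient has been substituted.

Let $\mathcal P$ be a non-empty compact set of paths. Let $\mathcal X\subset\mathbb R^p$ be a compact set, with non-empty interior, containing all their states. We assume:

(i) $m$ is $C^4$ near $\mathcal X$;

(ii) the series is stationary and absolutely regular with geometrically decaying coefficients, and $X_t$ has a density $f$ that is positive and Lipschitz near $\mathcal X$;

(iii) $\mathrm E|\epsilon_t|^q<\infty$ for some $q>2$, and $\epsilon_t$ has a continuous positive density;

(iv) $K$ is a Lipschitz, spherically symmetric probability density supported in the unit ball;

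(v) $h=n^{-1/\gamma+o(1)}$ for a finite $\gamma>\max\{p+2,\ pq/(q-2)\}$.

These regularity conditions are stronger than those listed by Lu and Smith for a single path. The density in (iii) is needed only for statements about observed windows. It ensures that the density of a window is bounded above and below on $\mathcal P$ by positive constants.

Put $N=nh^{p+2}$ and $\Lambda=\log(1/h)$. We abbreviate "with probability tending to one" to w.h.p. The positive constants $c,C,\kappa$ may change between lines, and we enlarge the probability space when necessary. Two standard facts will be used repeatedly.

**(G)** Suppose a centered Gaussian field on a bounded subset of a fixed Euclidean space has standard deviation at most $s$, and Lipschitz constant in $L^2$ at most $sn^{C}$. Then its supremum in absolute value is at most $C's\sqrt{\log n}$ w.h.p. This follows from the inequalities of Dudley and Borell.

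**(M)** By (ii), at most $n$ states or windows, spaced at least $C\log n$ apart with $C$ large, are within total variation distance $1/n$ of an independent sequence.

For a compactly supported Lipschitz function $\phi$, possibly vector valued, and a Gaussian white noise $\mathbb B$ on $\mathbb R^p$, define

$$Y_\phi(x)=\frac{\sum_{t<n}\phi(u_t)\epsilon_{t+1}}{\{nh^pf(x)\}^{1/2}},\qquad Z_\phi(x)=h^{-p/2}\int\phi\Big(\frac{x'-x}{h}\Big)\mathbb B(dx').$$

The following coupling is of a known type, and the idea of grouping innovations by cells is due to Neumann and Kreiss [1998]. We include a proof of the form we need.

**Lemma 3.1** *There is a white noise such that, for each $\phi$ and uniformly in $x\in\mathcal X$,*

$$\frac1{nh^p}\sum_{t<n}\phi(u_t)=f(x)\int\phi+O_p(n^{-\kappa}),\qquad Y_\phi(x)=Z_\phi(x)+O_p(n^{-\kappa}). \tag{3.1}$$

*The first relation is also uniform over all $\phi$ with a common compact support and Lipschitz bound.*

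*Proof.* Cover a small fixed neighborhood of $\mathcal X$ by disjoint cubes $c$ of side $hn^{-a}$, where $a>0$ is small. Let $n_c$ count the visits to $c$ at times $0\le t<n$. Its mean $\bar n_c$ is of order $n_*=nh^pn^{-ap}$. Split the times into $\lceil C\log n\rceil$ arithmetic progressions, and apply (M) and Bernstein's inequality to each. This gives

$$\max_c|n_c-\bar n_c|\le Cn_*^{1/2}\log n\quad\text{w.h.p.} \tag{3.2}$$

Moving $X_t$ to the center of its cube changes $\phi(u_t)$ by $O(n^{-a})$, and does so for only $O(nh^p)$ values of $t$. A Riemann sum now gives the first relation.

We next make the same move in the noise sum. W.h.p. no innovation exceeds $n^{1/q}$ in absolute value. Truncating at that level and recentering changes the sum by $O(n^{1/q})$. On the event (3.2), the martingale formed by the changes in $\phi(u_t)$ has predictable variance $O(n^{-2a}nh^p)$. Apply Freedman's [1975] inequality on a grid of mesh $n^{-3}$, and use the Lipschitz property between grid points. The change is uniformly

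$$O_p\{n^{-a}(nh^p\log n)^{1/2}+n^{1/q}\log n\},$$

which is $O_p\{n^{-\kappa}(nh^p)^{1/2}\}$ by (v).

Let $\epsilon_{c,i}$ be the innovation following the $i$th visit to $c$ in the infinite series $X_0,X_1,\dots$. Every cube is visited infinitely often, by ergodicity. We claim that the whole array $(\epsilon_{c,i})$ is i.i.d. Take finitely many bounded positive functions $F_{c,i}$ with $\mathrm EF_{c,i}(\epsilon_1)=1$. The product of those factors $F_{c,i}(\epsilon_{c,i})$ revealed by time $t$ is a bounded martingale. Its limit therefore has mean 1, which proves the claim.

Sakhanenko [1985] showed that the first $r$ partial sums of such variables can be coupled to a Brownian motion so that the largest discrepancy has $q$th moment at most $Cr$. Apply this with $r=\lceil2\bar n_c\rceil$ in each cube, obtaining independent Brownian motions $V_c$. Since $\sum_c\bar n_c\le n$, (3.2) and the reflection principle give

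$$\max_c\Big|\sum_{i\le n_c}\epsilon_{c,i}-V_c(\bar n_c)\Big|=O_p(n^{1/q}+n_*^{1/4}\log n).$$

Only $O(n^{ap})$ cubes contribute at any $x$. For small $a$, the total error is again $O_p\{n^{-\kappa}(nh^p)^{1/2}\}$.

Finally, set $\mathbb B(c)=(|c|/\bar n_c)^{1/2}V_c(\bar n_c)$, where $|c|$ is volume, and extend these variables to a white noise. The Gaussian field that now approximates $Y_\phi$ differs from $Z_\phi$ by a Gaussian field with standard deviation $O(n^{-a}+h)$. Fact (G) finishes the proof. ∎

The field $Z_\phi$ depends on the windows at which we shall evaluate it. The next lemma removes this dependence at a small cost.

**Lemma 3.2** *Fix $\phi$ and $R\ge4$, and divide the times into $R$ consecutive blocks of length $n/R+O(1)$. For each block there is a copy $Z'$ of $Z_\phi$, independent of the windows starting in that block, such that $\sup_{\mathcal X}|Y_\phi-Z'|\le C(\Lambda/R)^{1/2}$ w.h.p. The constant $C$ does not depend on $R$.*

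*Proof.* Call the block and its neighbors the middle stretch. Write $Y_\phi=\sum_{i=1}^3\sqrt{\theta_i}\,Y_i$, where the $Y_i$ are the normalized sums over the earlier, middle and later stretches, and the $\theta_i$ are their shares of the sample. Empty stretches are omitted. We have $\theta_2\le3/R+o(1)$.

The two outer stretches and the windows of the block are separated by gaps of order $n$. By (ii) and maximal coupling, we may replace the outer stretches by copies that equal them w.h.p. and are independent of each other and of those windows. Apply Lemma 3.1 to each copy, with independent auxiliary randomness, to obtain $Z_1$ and $Z_3$. Put $Z'=(\sqrt{\theta_1}Z_1+\sqrt{\theta_3}Z_3)/\sqrt{1-\theta_2}$. Then

$$|Y_\phi-Z'|\le\theta_2|Z'|+\sqrt{\theta_2}\,|Y_2|+o_p(1).$$

By Lemma 3.1 and (G), both fields on the right are at most $C\sqrt\Lambda$ w.h.p. ∎

## 4 Uniform Error Approximations

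The argument has three parts. We approximate the error in $\widehat J$, then determine which combinations of large errors occur along a path, and finally pass to singular values.

### 4.1 The Jacobian Product

Let $\mu_r=\int u_1^rK$ and $\nu_2=\int u_1^2K^2$, where $u_1$ is the first coordinate of the integration variable. Put

$$b(x)=\frac{\mu_4}{6\mu_2}\nabla\sum_i\partial_i^2m(x),\qquad \tau(x)=\frac{\sigma\sqrt{\nu_2}}{\mu_2\sqrt{f(x)}},\qquad e_n=h^2+N^{-1/2}.$$

Let $\pi(u)$ list the monomials of degree at most two. As a polynomial in $u$, the fit differs from the Taylor polynomial of $m$ by the coefficient vector

$$S_n^{-1}\frac1{nh^p}\sum_t\pi(u_t)K(u_t)\Big\{\frac{h^3}{6}\nabla^3m(x)[u_t,u_t,u_t]+O(h^4)+\sigma\epsilon_{t+1}\Big\}, \tag{4.1}$$

where $S_n=f(x)\int\pi\pi^TK+O_p(n^{-\kappa})$ by Lemma 3.1. The matrix $\int\pi\pi^TK$ is positive definite. Its linear block is $\mu_2I_p$, and that block is orthogonal to the other monomials. Spherical symmetry also gives $\int u_1^2u_2^2K=\mu_4/3$. (Lu and Smith's bias formula has $\mu_2^2$ in place of this mixed moment.) Applying Lemma 3.1 to (4.1), we obtain, uniformly on $\mathcal X$,

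$$\Delta(x):=\widehat{\nabla m}(x)-\nabla m(x)=h^2b(x)+N^{-1/2}\tau(x)Z(x)+O_p(n^{-\kappa}e_n). \tag{4.2}$$

Here $Z=Z_\phi$ for $\phi(u)=\nu_2^{-1/2}uK(u)$, whose components are orthonormal in $L^2$.

For $z=(z_0,\dots,z_{\ell-1})\in(\mathbb R^p)^\ell$, define

$$B(w)=\sum_kg_kb(X_{(k)})^TH_k,\qquad W(w,z)=\sum_k\tau(X_{(k)})g_kz_k^TH_k.$$

Write $\mathbf Z(w)=(Z(X_{(k)}))_k$. Expanding the product gives $\widehat J-J=\sum_kg_k\Delta(X_{(k)})^TH_k+O(\sup|\Delta|^2)$. By (G), $\sup|\Delta|=O_p(e_n\sqrt{\log n})$, and $e_n=O(n^{-\kappa})$ by (v). Hence, uniformly on $\mathcal P$,

$$\widehat J(w)=J(w)+E_n(w)+O_p(n^{-\kappa}e_n),\qquad E_n(w)=h^2B(w)+N^{-1/2}W(w,\mathbf Z(w)). \tag{4.3}$$

### 4.2 Large Errors along a Path

For a set $S$ of steps, let $\langle S\rangle=\bigcup_{k\in S}\{k+1,\dots,k+p\}$ be the set of positions used by their states. We treat two cases together.

*All paths.* Here $\mathcal A=\mathcal P$, and $\mathcal Y$ is the set of $y\in[0,\infty)^\ell$ such that

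$$\sum_{k\in S}y_k\le|\langle S\rangle|\quad\text{for every non-empty }S. \tag{4.4}$$

*Observed paths.* Here $\mathcal A$ consists of the windows with $0\le t\le n-\ell$ that lie in $\mathcal P$. The set $\mathcal Y$ is defined by (4.4) together with

$$\sum_ky_k\le\gamma. \tag{4.5}$$

In the next two lemmas, $\phi:\mathbb R^p\to\mathbb R^d$ is any compactly supported Lipschitz function with orthonormal components, and $Y=Y_\phi$, $Z=Z_\phi$.

**Lemma 4.1** *For each $\eta>0$, w.h.p. the vector $(|Y(X_{(k)})|^2/(2\Lambda))_k$ lies in $(1+\eta)\mathcal Y$ for every $w\in\mathcal A$.*

*Proof.* We first establish (4.4). By Lemma 3.1, we may work with $Z$. Put $\bar Z(x)=\sup\{|Z(x')|:|x'-x|_\infty\le h\}$. Its law depends on neither $x$ nor $h$, and Borell's inequality gives $\mathrm E\exp(\theta\bar Z^2/2)<\infty$ for $\theta<1$. For a suitable fixed $A$, its values at points more than $Ah$ apart are jointly independent.

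Round the path to the lattice $h\mathbb Z^D$, and put $y_k=\bar Z(X_{(k)})^2/(2\Lambda)$ for the rounded path. These numbers dominate the ones we must bound.

Join two positions if their coordinates differ by at most $Ah$, and call the connected components *colors*. There are finitely many possible colorings, so fix one. Call steps $k,k'$ *alike* if positions $k+i$ and $k'+i$ have the same color for $i=1,\dots,p$.

Let $T$ be a set of steps of which no two are alike. The $y_k$, $k\in T$, are independent, so for $0<\theta<1$ and every real $t$,

$$\mathrm P\Big(\sum_{k\in T}y_k>t\Big)\le C_\theta h^{\theta t}. \tag{4.6}$$

Let $v(T)$ be the number of colors in $\langle T\rangle$. Coordinates of one color differ by at most $DAh$, so the coordinates in $\langle T\rangle$ have $O(h^{-v(T)})$ possible values. Taking $\theta$ near 1, we conclude that w.h.p.

$$\sum_{k\in T}y_k\le v(T)+\eta \tag{4.7}$$

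for all such $T$ and all rounded paths with this coloring.

Now let $S$ be arbitrary. Divide it into classes of alike steps, and let $T_r$ contain the $r$th member of every class having at least $r$ members. If a color occurs in $\langle T_r\rangle$, it occurs at the same offset in $r$ different steps of $S$. It therefore occupies at least $r$ positions of $\langle S\rangle$. Summing over colors gives

$$\sum_rv(T_r)\le|\langle S\rangle|. \tag{4.8}$$

With (4.7), this yields $\sum_{k\in S}y_k\le|\langle S\rangle|+\ell\eta$.

It remains to establish (4.5) for observed paths. By Lemma 3.2 with $R$ large, it suffices to consider one block, with $Z$ independent of its windows. Take $S$ to be the set of all steps. Then $v=v(T_1)$ is the total number of colors. The probability that a window lies in $\mathcal P$ and has the given coloring is $O(h^{D-v})$.

Put $t=\gamma-(D-v)+\eta$. By (4.6), the expected number of these windows with $\sum_{T_1}y_k>t$ is at most

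$$Cnh^{D-v+\theta t}=h^{\eta-(1-\theta)t+o(1)},$$

which tends to zero for $\theta$ near 1. By (4.7) and (4.8), the steps outside $T_1$ contribute at most $D-v+(\ell-1)\eta$. The total is thus at most $\gamma+\ell\eta$. Since $\eta$ was arbitrary, the lemma follows. ∎

For the converse, let $I_1,\dots,I_D$ be disjoint compact intervals of positive length whose product $I$ lies in the interior of $\mathcal P$. Fix $A$ larger than the diameter of the support of $\phi$. A *lattice path* is now a point of $I\cap Ah\mathbb Z^D$. Because the intervals are disjoint, each lattice state belongs to just one step.

**Lemma 4.2** *Suppose $y\ge0$ satisfies (4.4) strictly, and also (4.5) strictly in the observed case. Assign to each lattice state $x$ of step $k$ a non-random vector $z_x\in\mathbb R^d$ with $|z_x|^2\le y_k$. There is $\kappa_0>0$ such that, for every $\eta>0$, w.h.p. there are at least $h^{-\kappa_0}/2$ lattice paths with the following properties:*

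*(a) no two of them share a state;*

*(b) each lies within distance $h/\Lambda$ of a member of $\mathcal A$;*

*(c) $|Y(x)/\sqrt{2\Lambda}-z_x|\le\eta$ at all their states.*

*Proof.* Use the field $Z$ of Lemma 3.1. In the observed case, use instead the field of Lemma 3.2 for the first block, with $R$ large. Its values at lattice states are independent standard normal vectors.

Mark $x$ if $|Z(x)-\sqrt{2\Lambda}z_x|\le1$. A unit ball centered at $\mu$ has Gaussian measure at least $ce^{-|\mu|^2/2}$. After independent thinning, we may therefore suppose that states of step $k$ are marked with probability exactly $q_k=ch^{y_k}$.

From the lattice points of each $I_i$, form $\lceil h^{-\kappa_0}\rceil$ disjoint groups of a common size $Q\asymp h^{\kappa_0-1}$. The product of the $r$th groups is the $r$th sub-box. Paths in different sub-boxes share no state.

Let $U$ count the paths in one sub-box all of whose states are marked. Then $\mathrm EU=Q^D\prod_kq_k$. Two paths that share their states at the steps in $S$ agree on $\langle S\rangle$. Hence

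$$\frac{\operatorname{Var}U}{(\mathrm EU)^2}\le\sum_{S\ne\emptyset}Q^{-|\langle S\rangle|}\prod_{k\in S}q_k^{-1}.$$

For small $\kappa_0$ this tends to zero, by strictness in (4.4). Thus $U\ge\mathrm EU/2$ w.h.p.

On this event, the points within $h/\Lambda$ of these paths form a subset of $\mathcal P$ with volume at least $h^{D\kappa_0+\sum_k y_k+o(1)}$. In the observed case, strictness in (4.5) makes this at least $n^{-1+\kappa}$ for small $\kappa_0$. The subset is independent of the windows of the first block. Apply (M) to every $\lceil\log^2n\rceil$th such window. The probability that all miss the subset is at most $\exp(-cn^\kappa/\log^2n)+o(1)$.

So in either case each sub-box contains a fully marked path satisfying (b), with probability tending to one uniformly over sub-boxes. By Markov's inequality, w.h.p. at least half of them do. The uniform bound on $Y-Z$ gives (c). ∎

Return to the field of (4.2), and suppose that $\mathcal P$ is the closure of its interior. Put $\mathcal K=\{z:(|z_k|^2)_k\in\mathcal Y\}$. The two lemmas imply

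$$\big\{(w,\mathbf Z(w)/\sqrt{2\Lambda}):w\in\mathcal A\big\}\longrightarrow\mathcal P\times\mathcal K \tag{4.9}$$

in Hausdorff distance, in probability.

Indeed, Lemmas 3.1 and 4.1 give one inclusion. For the other, by compactness it suffices to approximate finitely many pairs $(w,z)$ from a dense set. Take $w$ interior with distinct coordinates, and $z$ satisfying the constraints strictly. Apply Lemma 4.2 to a small box around $w$, with $z_x=z_k$. Moving a state by $h/\Lambda$ changes $Z$ by $o_p(1)$ uniformly, by (G). This proves (4.9).

### 4.3 Singular Values

Write $\|\cdot\|$ for the operator norm. Weyl's inequality states that $|\delta_j(A+E)-\delta_j(A)|\le\|E\|$. Let $\mathcal U_j(A,\eta)$ be the set of pairs of unit vectors $(u,v)$ such that

$$|Av-\delta_j(A)u|\le\eta,\qquad |A^Tu-\delta_j(A)v|\le\eta.$$

Weyl's inequality gives

$$\mathcal U_j(A,\eta)\subset\mathcal U_j(A',\eta+2\|A-A'\|). \tag{4.10}$$

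Say that $\delta_j$ is *regular* on a set of matrices if it is positive there and the index set $\{i:\delta_i=\delta_j\}=\{i_0+1,\dots,i_0+r\}$ is constant. Let $U,V$ be the corresponding $p\times r$ matrices of left and right singular vectors. Define $d_j(A,E)$ to be the $(j-i_0)$th largest eigenvalue of $(U^TEV+V^TE^TU)/2$.

**Lemma 4.3** *(a) On a compact set where $\delta_j$ is regular, $d_j$ is jointly continuous and $\delta_j(A+E)=\delta_j(A)+d_j(A,E)+O(\|E\|^2)$ uniformly.*

*(b) For all $A$ and $E$,*

$$|\delta_j(A+E)-\delta_j(A)|\le\max\{|u^TEv|:(u,v)\in\mathcal U_j(A,2\|E\|)\}.$$

*Proof.* (a) This is standard perturbation theory. The symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ has eigenvalues $\pm\delta_i(A)$. By compactness, $\delta_j$ is uniformly separated from the other distinct eigenvalues, so its eigenspace varies continuously.

Write the perturbed matrix in blocks for this eigenspace and its complement. Deleting an off-diagonal block $F$ and its transpose changes the ordered eigenvalues by at most $\|F\|^2$ divided by the distance between the spectra of the diagonal blocks (Mathias [1998]). The relevant diagonal block is $\delta_jI+(U^TEV+V^TE^TU)/2$, which proves (a).

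(b) The function $t\mapsto\delta_j(A+tE)$ is Lipschitz and non-negative. Its derivative vanishes at any interior zero where it exists. At other points of differentiability, (a) shows that the derivative is $u^TEv$ for some $(u,v)\in\mathcal U_j(A+tE,0)$. Use (4.10) and integrate over $[0,1]$. ∎

When $\delta_j(w)$ is simple and positive, with singular vectors $u,v$, put

$$c_k(w)=\frac{(u^Tg_k)H_kv}{\ell\,\delta_j(w)},\qquad a_k(w)=\tau(X_{(k)})|c_k(w)|,\qquad \Gamma(a)=\max_{y\in\mathcal Y}\sum_ka_k\sqrt{y_k}.$$

Thus $c_k$ is the gradient of $\lambda_j$ with respect to the first row of $G_k$. Let $\psi_n=(2\Lambda/N)^{1/2}$. The three parts combine as follows.

**Theorem 4.4** *Assume (i)–(v), with $p$ and $\ell$ fixed.*

*(a) With no condition on the singular values, uniformly in $j$ and $w\in\mathcal P$,*

$$\widehat\delta_j(w)=\delta_j\big(J(w)+E_n(w)\big)+O_p(n^{-\kappa}e_n).$$

*(b) If $\delta_j$ is regular on $J(\mathcal P)$, then uniformly on $\mathcal P$,*

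$$\widehat\lambda_j(w)-\lambda_j(w)=\frac{d_j(J(w),E_n(w))}{\ell\,\delta_j(w)}+O_p(n^{-\kappa}e_n).$$

*(c) Suppose in addition that $\mathcal P$ is the closure of its interior and that $h^2/\psi_n\to\xi\in[0,\infty)$. Then, both for all paths and for observed paths,*

$$\frac1{\psi_n}\sup_{w\in\mathcal A}|\widehat\lambda_j(w)-\lambda_j(w)|\ \xrightarrow{p}\ \max_{w\in\mathcal P,\ z\in\mathcal K}\frac{|d_j(J(w),\xi B(w)+W(w,z))|}{\ell\,\delta_j(w)}. \tag{4.11}$$

*If $\delta_j$ is simple, the limit is*

$$\max_{w\in\mathcal P}\Big\{\xi\Big|\sum_kc_k(w)^Tb(X_{(k)})\Big|+\Gamma(a(w))\Big\}. \tag{4.12}$$

*A continuous positive weight depending on $w$ may be inserted on both sides.*

*Proof.* Part (a) follows from (4.3) and Weyl's inequality. Part (b) follows from (a), Lemma 4.3(a) and a Taylor expansion of the logarithm. In (c), the remainder in (b) is $o_p(\psi_n)$. Since $d_j$ is continuous and positively homogeneous in $E$, (4.9) gives (4.11), with or without a weight. For a simple singular value, $d_j(J,W(w,z))/(\ell\delta_j)=\sum_k\tau(X_{(k)})c_k^Tz_k$. Maximizing first over the directions of the $z_k$ gives (4.12). ∎

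To recover the limit of Lu and Smith, take $\mathcal P$ to be one path with distinct states and distinct positive singular values. For small $h$ the vectors $Z(X_{(k)})$ are independent, so (b) gives their joint normal limit. The standard error of $\widehat\lambda_j$ is $N^{-1/2}|a(w)|$. Part (c) shows that the largest error depends on the individual contributions $a_k$ as well as on their sum of squares.

## 5 Implementation

For a band with a prescribed level, we simulate the error field by a multiplier bootstrap, as Neumann and Kreiss [1998] and Chernozhukov, Chetverikov and Kato [2014] do for curves. To allow for ties and zeros, we maximize over approximate singular vectors.

Choose a non-empty set $\mathcal J$ of indices and positive Lipschitz weights $s_j$ on $\mathcal P$. Let $\widehat s_j$ satisfy $\sup|\widehat s_j/s_j-1|=O_p(n^{-\kappa})$; the choice $\widehat s_j=s_j=1$ is always available. Let $\widehat\sigma^2$ be the average of $\{x_{t+1}-\widehat m(X_t)\}^2$ over the times with $X_t\in\mathcal X$.

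Keep the design points, replace the responses by $\widehat\sigma\epsilon_t^*$ with independent standard normal $\epsilon^*_t$, and call the fitted gradient $\Delta^*$. With $\eta_n=N^{-1/4}$, put

$$E^*(w)=\sum_k\widehat g_k\Delta^*(X_{(k)})^T\widehat H_k,\qquad T^*=\max_{j\in\mathcal J}\ \sup_{w\in\mathcal P}\ \max_{(u,v)\in\mathcal U_j(\widehat J(w),\eta_n)}\frac{|u^TE^*(w)v|}{\widehat s_j(w)}.$$

Let $c^*$ be the conditional $(1-\alpha)$-quantile of $T^*$, increased by $N^{-1/2}(\log n)^{-2}$. The band is

$$\frac1\ell\log\{\widehat\delta_j(w)-c^*\widehat s_j(w)\}_+\ \le\ \lambda_j(w)\ \le\ \frac1\ell\log\{\widehat\delta_j(w)+c^*\widehat s_j(w)\}, \tag{5.1}$$

where $\log0=-\infty$.

**Theorem 5.1** *Assume (i)–(v) with $\gamma<p+6$, and let $0<\alpha<1$. Then $c^*=O_p(\psi_n)$, and (5.1) holds simultaneously for all $j\in\mathcal J$ and $w\in\mathcal P$ with probability at least $1-\alpha-o(1)$.*

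*Suppose further that each $\delta_j$, $j\in\mathcal J$, is simple and positive on $\mathcal P$, and that $a(w)\neq0$ for some such $j$ and some $w\in\mathcal P$ with distinct states. Then this probability tends to $1-\alpha$.*

*Proof.* By (4.1), $\sup_{\mathcal X}|\widehat m-m|=O_p(n^{-\kappa})$. With $r=\min(q/2,2)>1$, Burkholder's inequality shows that the martingale $\sum_t(\epsilon_{t+1}^2-1)1\{X_t\in\mathcal X\}$ has $r$th absolute moment $O(n)$. Hence $\widehat\sigma=\sigma+O_p(n^{-\kappa})$.

The sum of the multipliers in a cube $c$ is $\sqrt{n_c}\,\zeta_c$, where the $\zeta_c$ are i.i.d. standard normal and independent of the data. Repeat the proof of Lemma 3.1 with $\mathbb B^*(c)=|c|^{1/2}\zeta_c$. This gives $\sqrt N\Delta^*=\tau Z^*+O_p(n^{-\kappa})$, where $Z^*$ is a copy of $Z$ independent of the data. Fact (G) now gives $c^*=O_p(\psi_n)$.

Define

$$\widehat T=\max_{j\in\mathcal J}\sup_w\frac{|\widehat\delta_j-\delta_j|}{\widehat s_j},\qquad T(Z)=\max_{j\in\mathcal J}\sup_w\max_{(u,v)\in\mathcal U_j(J(w),\eta_n/2)}\frac{|u^TW(w,\mathbf Z(w))v|}{s_j(w)}.$$

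The band covers exactly when $\widehat T\le c^*$. Since $\gamma<p+6$, we have $\sqrt Nh^2=O(n^{-\kappa})$ and $\sup\|\widehat J-J\|=o_p(\eta_n)$. Lemma 4.3(b), (4.3) and (4.10) therefore give

$$\sqrt N\,\widehat T\le T(Z)+O_p(n^{-\kappa}),\qquad \sqrt N\,T^*\ge T(Z^*)-O_p(n^{-\kappa}). \tag{5.2}$$

Let $t_n(\alpha')$ be the $(1-\alpha')$-quantile of $T(Z)$, and put $\iota=(\log n)^{-2}$. For $\alpha'>\alpha$, the second inequality implies $\sqrt Nc^*\ge t_n(\alpha')+\iota/2$ w.h.p. The first then gives coverage at least $1-\alpha'-o(1)$. Let $\alpha'\downarrow\alpha$.

Under the further conditions, $\mathcal U_j(J(w),2\eta_n)$ lies within $O(\eta_n)$ of the two singular pairs $\pm(u,v)$, uniformly in $w$. By Lemma 4.3(a) and (4.10), both relations in (5.2) become equalities. For $\alpha'<\alpha$, it follows that $\sqrt Nc^*\le t_n(\alpha')+2\iota$ w.h.p. The coverage is therefore at most $\mathrm P\{T(Z)\le t_n(\alpha')+3\iota\}+o(1)$.

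It remains to show that $\mathrm P\{|T(Z)-t_n(\alpha')|\le3\iota\}\to0$. The condition $a(w)\ne0$ keeps $t_n(\alpha')$ away from zero. By (G), $T(Z)$ is within $O_p(1/n)$ of a maximum of $n^{O(1)}$ centered Gaussian variables. Those with standard deviation below $1/\log n$ are uniformly $o_p(1)$ and may be discarded.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato [2017]) applies to a maximum of $M$ centered jointly Gaussian variables with standard deviations at least $s$. It bounds the probability of any interval of length $l$ by $(l/s)(\sqrt{2\log M}+2)$. Here the bound is $O(\iota\log^{3/2}n)\to0$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎

## 6 The Best Attainable Accuracy

We now show that the polytope $\mathcal Y$ limits every estimator. In this section the innovations are Gaussian and $\sigma$ is known. Fix $\beta\in(2,3)$ and write

$$[\chi]=\sup_{x\ne x'}\frac{\|\nabla^2\chi(x)-\nabla^2\chi(x')\|}{|x-x'|^{\beta-2}}.$$

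Let $m_0$ have bounded continuous derivatives of orders one to three, and suppose $|m_0(x)|\le C+r_0|x|_\infty$ with $0<r_0<1$. For $L>[m_0]$, consider the stationary models with $m$ in

$$\mathcal F_n=\{m\in C^2:[m]\le L,\ \|m-m_0\|_\infty\le1/\log n\}.$$

By interpolation, $\|\nabla m-\nabla m_0\|_\infty\to0$ uniformly on $\mathcal F_n$.

These models satisfy (ii) with common constants. Indeed, $V(x)=\max_ir_0^{(i-1)/p}|x_i|$ satisfies $\mathrm E\{V(X_1)\mid X_0\}\le r_0^{1/p}V(X_0)+C$. The $p$-step transition densities are products of Gaussian factors, so they are uniformly Lipschitz and uniformly positive on compact sets. Harris's theorem then gives geometric convergence to stationarity, with constants depending only on these bounds (Hairer and Mattingly [2011]).

Coupling the chains for $m$ and $m_0$ over $k$ steps bounds the total variation distance between their stationary laws by $C(k/\log n+e^{-ck})$. This distance therefore tends to zero. Integrating the $p$-step densities shows that $f$ converges uniformly to the stationary density $f_0$ of $m_0$. Lemmas 3.1, 3.2, 4.1 and 4.2 use no derivatives of $m$, so they hold along every sequence of models from $\mathcal F_n$.

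Put

$$\gamma=2\beta+p,\qquad h=(\log n/n)^{1/\gamma},\qquad \rho=2(\beta-1)/\gamma.$$

Define the optimal recovery constant

$$\omega=\sup\{\partial_1\chi(0):[\chi]\le1,\ \|\chi\|_2\le1\}.$$

On a unit ball, the $C^2$ norm is bounded by a constant times the sum of the Hölder seminorm and the $L^2$ norm there. So $\omega$ is finite. Scaling and rotation show that

$$\sup\{e^T\nabla\chi(0):[\chi]\le L,\ \|\chi\|_2\le t\}=\omega L^{1-\rho}t^\rho\qquad(|e|=1). \tag{6.1}$$

**Lemma 6.1** *The supremum in (6.1) is unchanged if $\chi$ must have compact support. For each $\omega'>\omega$ there is a compactly supported Lipschitz function $\Psi$ such that*

$$\|\Psi\|_2\le\rho\omega',\qquad \Big|\int\Psi\chi-\partial_1\chi(0)\Big|\le(1-\rho)\omega'[\chi]\quad\text{for all }\chi\in C^2.$$

*Proof.* A function admissible in (6.1) has bounded derivatives of orders zero to two. Multiplying it by a smooth cutoff at radius $R$, with values in $[0,1]$, increases its seminorm by $O(R^{2-\beta})$. This proves the first assertion.

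Take $\omega<\omega''<\omega'$. With both norms restricted to a sufficiently large ball,

$$|\partial_1\chi(0)|\le\omega''\{(1-\rho)[\chi]+\rho\|\chi\|_2\}. \tag{6.2}$$

Otherwise, normalize counterexamples on growing balls so that the expression in braces is 1. A subsequence converges locally in $C^2$. Its limit contradicts (6.1) and the weighted arithmetic-geometric mean inequality.

Regard the right side of (6.2) as a seminorm of pairs $(\chi_1,\chi_2)$, evaluated on the diagonal. The Hahn–Banach theorem splits $\partial_1\chi(0)$ into a functional bounded by $(1-\rho)\omega''[\chi]$ and a term $\int\Psi_0\chi$. Here $\Psi_0$ is supported in the ball and $\|\Psi_0\|_2\le\rho\omega''$.

Convolve $\Psi_0$ with a smooth symmetric probability density supported within radius $r$. Convolution increases neither norm, and it changes $\partial_1\chi(0)$ by $O(r^{\beta-1}[\chi])$. A small $r$ gives $\Psi$. ∎

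With $c_k$ computed at $m_0$, put

$$t_k(y_k)=\sigma\Big\{\frac{2y_k}{\gamma f_0(X_{(k)})}\Big\}^{1/2},\qquad C_*=\omega L^{1-\rho}\max_{w\in\mathcal P}\ \max_{y\in\mathcal Y}\ \sum_k|c_k(w)|\,t_k(y_k)^\rho. \tag{6.3}$$

**Theorem 6.2** *In the setting of this section, suppose that $\mathcal P$ is the closure of its interior, and that under $m_0$ the singular value $\delta_j$ is simple and positive on $\mathcal P$. For an estimator $\widetilde\lambda$, write*

$$\mathcal E(\widetilde\lambda)=(n/\log n)^{(\beta-1)/(2\beta+p)}\sup_{w\in\mathcal A}|\widetilde\lambda(w)-\lambda_j(w)|.$$

*Then, both for all paths and for observed paths, and for every $\eta>0$,*

$$\inf_{\widetilde\lambda}\sup_{m\in\mathcal F_n}\mathrm P_m\{\mathcal E\ge C_*+\eta\}\to0,\qquad \inf_{\widetilde\lambda}\sup_{m\in\mathcal F_n}\mathrm P_m\{\mathcal E\ge C_*-\eta\}\to1.$$

*Proof of the upper bound.* Partition $\mathcal P$ into finitely many pieces of small diameter. In each piece choose a path $w^\circ$ and a maximizer $y$ of the inner maximum in (6.3). Write $c_k^\circ$ and $t_k^\circ=t_k(y_k)$ for the values at $w^\circ$.

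If $c_k^\circ=0$, put $\Psi_k=0$ and omit $k$ from the sums that bound the error below. Otherwise $y_k>0$, because $y_k^{\rho/2}$ has infinite slope at zero. Choose $b_k$ with $Lb_k^{\beta+p/2}=t_k^\circ$, and an orthogonal matrix $O_k$ with first column $c_k^\circ/|c_k^\circ|$. Set

$$\Psi_k(u)=|c_k^\circ|\,b_k^{-p-1}\Psi(O_k^Tu/b_k),\qquad A_k=\omega'L^{1-\rho}|c_k^\circ|(t_k^\circ)^\rho.$$

By Lemma 6.1, $\|\Psi_k\|_2\le\rho A_k/t_k^\circ$. Moreover, $\int\Psi_k\chi$ equals $c_k^{\circ T}\nabla\chi(0)$ for quadratic $\chi$, and differs from it by at most $(1-\rho)A_k$ when $[\chi]\le L$.

Let $\widehat P_k$ be the quadratic fitted at $X_{(k)}$. For $w$ in the piece, define

$$\widetilde\lambda(w)=\widehat\lambda_j(w)+\sum_k\frac{1}{nh^{p+1}f_0(X_{(k)})}\sum_t\Psi_k\Big(\frac{X_t-X_{(k)}}h\Big)\{x_{t+1}-\widehat P_k(X_t)\}.$$

Let $P_k$ be the quadratic Taylor polynomial of $m$ at $X_{(k)}$. The Taylor remainder in (4.1) is now $O(h^\beta)$. Hence w.h.p. the coefficients of $(\widehat P_k-P_k)(X_{(k)}+hu)$ are at most $Ch^\beta$, and $\sup|\Delta|\le Ch^{\beta-1}$. The constant does not depend on the partition.

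The function $R_k(u)=h^{-\beta}(m-P_k)(X_{(k)}+hu)$ has $[R_k]\le L$ and vanishes to second order at 0. Lemmas 3.1 and 4.3(a) give, uniformly,

$$\widetilde\lambda-\lambda_j=\sum_k\Big\{(c_k-c_k^\circ)^T\Delta(X_{(k)})+h^{\beta-1}\int\Psi_kR_k+\frac{\sigma Y_{\Psi_k}(X_{(k)})}{\sqrt{Nf_0(X_{(k)})}}\Big\}+o_p(h^{\beta-1}).$$

The first terms are an arbitrarily small multiple of $h^{\beta-1}$ if the partition is fine. Apply Lemma 4.1 to an orthonormal basis $\phi$ of the span of the finitely many kernels, using $|Y_{\Psi_k}|\le\|\Psi_k\|_2|Y_\phi|$. Also note that $\Lambda/N\sim h^{2\beta-2}/\gamma$. Up to an arbitrarily small additive constant, w.h.p. each $w\in\mathcal A$ then has some $y'\in\mathcal Y$ such that

$$h^{1-\beta}|\widetilde\lambda-\lambda_j|\le\sum_kA_k\Big(1-\rho+\rho\sqrt{y_k'/y_k}\Big)\le\sum_kA_k+\frac\rho2\sum_kA_k\frac{y_k'-y_k}{y_k}.$$

The last term is a positive multiple of the derivative of the objective in (6.3), at its maximizer $y$, in the direction $y'-y$. It is therefore non-positive. Since $\sum_kA_k\le C_*\omega'/\omega$, the upper bound follows.

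*Proof of the lower bound.* We may assume $C_*>\eta$. By continuity and Lemma 6.1, we can choose a box $I$ and a vector $y$ as in Lemma 4.2, a number $L'<L$, and non-zero compactly supported functions $\chi_k$, such that throughout $I$

$$[\chi_k]\le L',\qquad \|\chi_k\|_2<t_k(y_k),\qquad \sum_kc_k(w)^T\nabla\chi_k(0)>C_*-\eta/2.$$

For each lattice state $x$ of step $k$, put $\chi_x=h^\beta\chi_k((\cdot-x)/h)$. For signs $\theta_x$, let $m_\theta=m_0+\sum_x\theta_x\chi_x$.

If the lattice constant $A$ is large, the supports are disjoint and the sum has seminorm at most $L'$. At distances below $\sqrt h$, the Hölder quotient of $\nabla^2m_0$ is $o(1)$. At larger distances, that of the perturbation is $o(1)$. Thus $m_\theta\in\mathcal F_n$ for large $n$.

Give the signs independent uniform priors. Starting every chain from $f_0$ changes its law by $o(1)$ in total variation, uniformly in $\theta$, so we may do this. The likelihood then factorizes over the signs. They are independent under the posterior, with log odds

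$$l_x=2\sigma^{-2}\sum_t\chi_x(X_t)\{x_{t+1}-m_0(X_t)\}.$$

Let $\phi$ be an orthonormal basis of the span of the $\chi_k$, and write $\chi_k=\|\chi_k\|_2\,v_k^T\phi$ with $|v_k|=1$. Under $m_\theta$, Lemma 3.1 gives, uniformly in $x$,

$$l_x=2\theta_xi_x+2\sqrt{i_x}\,v_k^TY_\phi(x)+o_p(1),\qquad i_x=\sigma^{-2}f(x)\|\chi_k\|_2^2\log n.$$

For large $n$ we have $i_x\le2y_k\Lambda$. Apply Lemma 4.2 with $z_x=-\theta_x\{i_x/(2\Lambda)\}^{1/2}v_k$ and a small tolerance. With probability tending to one uniformly in $\theta$, there are at least $h^{-\kappa_0}/2$ lattice paths, without common states, on which $|l_x|\le\kappa_0\Lambda/(2\ell)$. Each lies within $h/\Lambda$ of some $w\in\mathcal A$. This event and the choice of paths depend only on the data.

For each such $w$, the LLE depends only on the $\ell$ signs $\theta_{(k)}$ of its lattice path. It equals

$$\lambda_j(w;m_0)+h^{\beta-1}\Big\{\sum_k\theta_{(k)}c_k(w)^T\nabla\chi_k(0)+o(1)\Big\}.$$

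Any estimate is therefore wrong by at least $(C_*-\eta)h^{\beta-1}$ either when all these signs are positive or when all are negative. Each pattern has posterior probability at least $2^{-\ell}h^{\kappa_0/2}$. By independence, the posterior probability of avoiding every such error is at most

$$(1-2^{-\ell}h^{\kappa_0/2})^{h^{-\kappa_0}/2}\to0.$$

The supremum over $\mathcal F_n$ is at least the prior average, which proves the lower bound. ∎

## 7 Examples

We first describe $\Gamma$. Put $D'=D$ for all paths and $D'=\min(D,\gamma)$ for observed paths. The choice $y_k=pa_k^2/|a|^2$ and the Cauchy–Schwarz inequality give

$$\sqrt p\,|a|\le\Gamma(a)\le\sqrt{D'}\,|a|.$$

The lower bound is attained when just one $a_k$ is non-zero. It is strict when two are non-zero, because that choice of $y$ then satisfies all the constraints strictly. Suppose that, in the simple case of Theorem 4.4(c), $\xi=0$, $a$ never vanishes, and two steps contribute at some path. The band of $(2p\Lambda)^{1/2}$ standard errors, which has the correct first-order width for a $p$-dimensional regression function, then has coverage tending to zero.

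The upper bound is attained when the $a_k$ are equal, by taking $y_k=D'/\ell$. For $\ell=2$ and $a_0\ge a_1$, the whole transition is explicit:

$$\Gamma(a)=\begin{cases}\{(p+1)(a_0^2+a_1^2)\}^{1/2},&a_0^2\le pa_1^2,\\ \sqrt p\,a_0+a_1,&a_0^2>pa_1^2.\end{cases}$$

The observed and unrestricted constants agree when $D\le\gamma$. A bandwidth that balances bias against uniform noise has $\gamma=p+6$. At that bandwidth and for $\ell\le7$, the worst error among the sample's own windows is, to first order, the worst error on all of $\mathcal P$. For $\ell\ge8$, the equal-weight calculation shows that (4.5) can reduce $\Gamma$.

Finally, consider the cosine map $m(x_t,x_{t-1})=\cos(2.8x_t)+0.3x_{t-1}$ used by Lu and Smith, with Gaussian noise. It satisfies (i)–(iii) by the argument at the start of Section 6. For $\ell=2$, every path with $\sin(2.8w_2)=\sin(2.8w_3)=0$ has $J=0.3I_2$. Their theorem excludes these paths. Theorem 4.4(b), applied to one of them, gives a limit in terms of the ordered eigenvalues of a symmetric Gaussian matrix. Theorem 5.1 gives a valid band on any compact set containing them.

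## 8 Summary and Conclusions

Under (i)–(v), the approximation of Lu and Smith extends from one path to a compact family, and it gives confidence bands without a hypothesis on the singular values. For a positive singular value of constant multiplicity, the largest error has an exact constant. It is determined by the overlap constraints (4.4), with the additional constraint (4.5) for paths present in the sample. In the Gaussian setting of Section 6, the same constraints determine the local minimax constant.

Several questions are left open. The order and horizon have been fixed throughout. Where multiplicities change, our bands remain valid but may be conservative, and we have not identified the exact error constant. The estimator in Theorem 6.2 is tuned using $m_0$, $L$ and $\beta$, and we have not studied how to choose that tuning from the data.

## References

Bailey, B. A., Ellner, S. and Nychka, D. W. [1997] *Chaos with confidence: asymptotics and applications of local Lyapunov exponents*, Fields Inst. Commun. **11**, 115–133.

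Bertin, K. [2004] *Estimation asymptotiquement exacte en norme sup de fonctions multidimensionnelles*, Thesis, Université Paris 6.

Bolthausen, E. and Kistler, N. [2006] *On a nonhierarchical version of the generalized random energy model*, Ann. Appl. Probab. **16**, 1–14.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. [2022] *Yurinskii's coupling for martingales*, arXiv:2210.00362.

Chernozhukov, V., Chetverikov, D. and Kato, K. [2014] *Anti-concentration and honest, adaptive confidence bands*, Ann. Statist. **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. [2017] *Detailed proof of Nazarov's inequality*, arXiv:1711.10696.

Donoho, D. L. [1994] *Asymptotic minimax risk for sup-norm loss: solution via optimal recovery*, Probab. Theory Related Fields **99**, 145–170.

Eaton, M. L. and Tyler, D. E. [1994] *The asymptotic distribution of singular values with applications to canonical correlations and correspondence analysis*, J. Multivariate Anal. **50**, 238–264.

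Freedman, D. A. [1975] *On tail probabilities for martingales*, Ann. Probab. **3**, 100–118.

Hairer, M. and Mattingly, J. C. [2011] *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. **63**, 109–117.

Korostelev, A. P. [1993] *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl. **38**, 737–743.

Liu, W. and Wu, W. B. [2010] *Simultaneous nonparametric inference of time series*, Ann. Statist. **38**, 2388–2421.

Lu, Z.-Q. and Smith, R. L. [1997] *Estimating local Lyapunov exponents*, Fields Inst. Commun. **11**, 135–151.

Mathias, R. [1998] *Quadratic residual bounds for the Hermitian eigenvalue problem*, SIAM J. Matrix Anal. Appl. **19**, 541–550.

Neumann, M. H. and Kreiss, J.-P. [1998] *Regression-type inference in nonparametric autoregression*, Ann. Statist. **26**, 1570–1613.

Nychka, D., Ellner, S., Gallant, A. R. and McCaffrey, D. [1992] *Finding chaos in noisy systems*, J. R. Statist. Soc. B **54**, 399–426.

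Sakhanenko, A. I. [1985] *Estimates in an invariance principle*, Trudy Inst. Mat. (Novosibirsk) **5**, 27–44.

Shintani, M. and Linton, O. [2004] *Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos*, J. Econometrics **120**, 1–33.

Whang, Y.-J. and Linton, O. [1999] *The asymptotic distribution of nonparametric estimates of the Lyapunov exponent for stochastic time series*, J. Econometrics **91**, 1–42.

Wolff, R. C. L. [1992] *Local Lyapunov exponents: looking closely at chaos*, J. R. Statist. Soc. B **54**, 353–371.
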